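\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Crit}{Crit}

\title{Accelerated Gradient Descent Can Take Exponential Time\\ to Escape Saddle Points Even in $\cR^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zuo~\cite{zuo} showed that gradient descent on a function of two variables can take time exponential in the number of saddle points. That function is not twice differentiable and is built for one particular stepsize. Smooth functions and momentum methods were left open, and we settle both cases. We construct coercive $C^\infty$ Morse functions on $\cR^2$ with a unique local minimum and exactly $n$ saddle points, each with condition number $\kappa$. On these functions gradient descent needs $\kappa^n$ iterations for every sequence of stepsizes in the stable range. Nesterov's method with a standard stepsize needs $(c\sqrt\kappa)^n$ iterations for every sequence of momentum parameters in $[0,1]$, even one chosen with full knowledge of the function. Heavy ball obeys a similar bound. We also show that a simple momentum rule, started from a random position and velocity, needs at most $(12\sqrt\kappa)^n$ iterations up to a polynomial factor. Thus $\sqrt\kappa$ is the correct order of the base for Nesterov's method in the plane.
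\end{abstract}

\section{Introduction}

In many non-convex problems every local minimum is global, and the main obstacle for a gradient method is the presence of saddle points. Random initialization prevents gradient descent from converging to a strict saddle~\cite{lee}, but it does not make the method fast. On a chain of saddle points, each escape can take a constant factor longer than the one before~\cite{du,zuo}.

Momentum~\cite{polyak,nesterov83} is a natural remedy. It speeds up the escape from a single saddle. It also makes the iterates overshoot and oscillate, whereas the known slow examples rely on knowing from which side the iterates approach each saddle. Can a good choice of momentum remove the exponential slowdown of Nesterov's method? We show that at standard stepsizes it cannot, even for smooth functions of two variables, and we determine how much it can help.

\subsection{Related Work}

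Du et al.~\cite{du} constructed a function on $\cR^d$ on which randomly initialized gradient descent needs $e^{\Omega(d)}$ iterations. They asked whether this can happen when the minimizer lies inside the initialization region.

The closest work to ours is that of Zuo~\cite{zuo}, who arranged $n$ blocks along a staircase in $\cR^2$. With saddles of the form $Lx_2^2-\gamma x_1^2$ and $L\ge 2\gamma$, the lower bound there is $\Omega((L/\gamma)^n)$ for gradient descent with stepsize $1/(4L)$. The second derivative jumps at each saddle, and the jump is matched to the stepsize so that an iterate on the wrong side is reflected to the right side. Zuo asked for an example with a well-defined Hessian and for an example against accelerated methods. Both constructions end with a Whitney extension, which may create further stationary points.

With injected noise, gradient descent~\cite{ge,jin17} and a variant of Nesterov's method~\cite{jin18} escape saddle points in polynomial time. Without noise, O'Neill and Wright~\cite{oneill} and Dixit, G\"urb\"uzbalaban and Bajwa~\cite{dixit} studied saddle avoidance by momentum methods and their exit time from a single saddle. The latter authors ask whether an example like that of~\cite{du} can be made coercive and Morse.

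We borrow several ideas. The geometric growth of escape times is the mechanism of~\cite{du}, and is classical for heteroclinic cycles~\cite{gaun}. The staircase comes from~\cite{zuo} and the use of a mirror image from~\cite{du}. The energy function, and the comparison of two runs to show that the slow set near a saddle is thin, appear in~\cite{jin17,jin18}. Pulling that set back to the initialization is a quantitative form of the argument of~\cite{lee}.

\subsection{Summary of Results}

Our functions are $C^\infty$, coercive and Morse. They have one local minimum and $n$ saddle points, each with Hessian eigenvalues $1$ and $-1/\kappa$. The Lipschitz constant $\ell$ of the gradient, and that of the Hessian, are bounded by absolute constants. Theorem~\ref{thm:main} gives the following lower bounds, with one function for each row. They hold for every initial point in a large rectangle and every initial velocity of norm at most one.

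\begin{center}
\begin{tabular}{llll}
\hline
Method & Stepsizes & Momentum & Iterations\\
\hline
Gradient descent & $0<\eta_t\le 2/\ell$ & none & $\kappa^n$\\
Heavy ball & $0<\eta_t\le 2(1-\beta_t)/\ell$ & $0\le\beta_t\le\bar\beta$ & $((1-\bar\beta)\kappa/48)^n$\\
Nesterov & $1/(4\ell)\le\eta_t\le 2/\ell$ & $0\le\beta_t\le1$ & $(c\sqrt\kappa)^n$\\
\hline
\end{tabular}
\end{center}

In each row $\kappa$ must be large enough that the base is at least $2$. The first row has the same base as~\cite{zuo}, now for a smooth function and all stepsize sequences at once. The second covers the usual stepsize range for non-convex heavy ball~\cite{ochs}. The third includes the classical momentum sequences and all rules that restart by resetting the momentum~\cite{odonoghue}. Theorem~\ref{thm:upper} shows that its base is optimal up to a constant factor.

These results answer both questions of~\cite{zuo} and supply the coercive Morse examples asked for in~\cite{dixit}. Corollary~\ref{cor:center} answers the question of~\cite{du}: the bounds persist under uniform initialization on a square centered at the minimizer.

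Section 2 defines the methods and explains the construction informally. Section 3 contains the formal statements and proofs. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

\section{Main Result and Proof Idea}

Fix $\kappa\ge2$ and put $\gamma=1/\kappa$. A \emph{schedule} is a sequence $(\eta_t,\alpha_t,\beta_t)_{t\ge0}$. With $s_t=\sqrt{\eta_t}$, it updates a position $x^t$ and a velocity $v^t$ by
\begin{equation}\label{eq:method}
\hat x^t=x^t+\alpha_ts_tv^t,\qquad v^{t+1}=\beta_tv^t-s_t\nabla f(\hat x^t),\qquad x^{t+1}=x^t+s_tv^{t+1}.
\end{equation}
We call $\hat x^t$ the \emph{query point}. For a constant stepsize $\eta$ this is the familiar family~\cite{lessard}
\[
x^{t+1}=x^t+\beta_t(x^t-x^{t-1})-\eta\nabla f\big(x^t+\alpha_t(x^t-x^{t-1})\big).
\]
Gradient descent is $\alpha_t=\beta_t=0$, heavy ball is $\alpha_t=0$, and Nesterov's method is $\alpha_t=\beta_t$.

\begin{definition}
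For $0<\sigma\le1$, the class $\cM_\sigma$ consists of the schedules that satisfy, for all $t$,
\begin{equation}\label{eq:class}
0<\eta_t\le\tfrac14,\quad 0\le\alpha_t\le\beta_t\le1,\quad 4\eta_t(\beta_t-\alpha_t)\le1-\beta_t,\quad 1-\beta_t+\sqrt{\eta_t\gamma}\ge\sigma.
\end{equation}
The class $\cG\subset\cM_1$ consists of the schedules with $0<\eta_t\le\frac14$ and $\alpha_t=\beta_t=0$.
\end{definition}

Our lower bound holds simultaneously for all schedules in a class. It therefore covers adaptive and randomized rules, since each run of such a rule follows some schedule. We call the sum of the stepsizes over a stretch of iterations its \emph{duration}.

\subsection{High-level Construction of the Objective Function}

\noindent\textbf{Step 1. A staircase on a slope.} We start from the linear function $-x_1-x_2$ and draw a staircase of long segments that go alternately right and up.

\smallskip\noindent\textbf{Step 2. Turning valleys into ridges.} We modify the function near each segment. The cross-section starts as a valley of curvature $1$, becomes flat, and then becomes a ridge of curvature $-\gamma$. A saddle point forms where the ridge of one segment meets the valley of the next.

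\smallskip\noindent\textbf{Step 3. Shifting the ridges.} We cannot predict on which side of a valley floor an oscillating iterate will be. So we shift the ridge that leads to the $i$-th saddle sideways by a tiny amount $\delta_i$, which is still much larger than the oscillation. Every run then falls off the ridge on the same side. This replaces the reflection in~\cite{zuo}, and it works for a smooth function and for all schedules at once.

\smallskip\noindent\textbf{Step 4. Adding walls.} Behind each saddle we raise a wall that is too high to be crossed. We show that the first bounce dissipates enough energy to keep the iterates from returning to the start of the segment.

\smallskip\noindent\textbf{Step 5. Closing off the landscape.} An almost level valley leads into the first segment, and a convex bowl follows the last. All cutoffs are explicit, so we can list every stationary point in $\cR^2$.

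\subsection{Exponential Time Needed to Escape Saddle Points}

Suppose that, per unit of duration, the stable coordinate at a saddle contracts at rate at least $\mu_-$ and the unstable coordinate grows at rate at most $\mu_+$. A run that arrives at distance $\delta_i$ from the ridge stays for a duration of at least about $\log(1/\delta_i)/\mu_+$. It then leaves within about $\delta_i^{\rho}$ of the next valley floor, where $\rho=\mu_-/\mu_+$. So we can take $\delta_{i+1}\approx\delta_i^\rho$, and the bound on the escape time grows by a factor $\rho$ at each saddle.

For gradient descent, $\mu_-=1$ and $\mu_+=\gamma$. For Nesterov's method with a stepsize of constant order, momentum raises $\mu_+$ to order $\sqrt\gamma$. However, $\mu_-$ stays of order one even when $\beta_t=1$, because taking the gradient at the query point damps oscillations. This gives $\rho\approx\sqrt\kappa$.

\section{Proofs}

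\subsection{Detailed Construction}

Fix $n\ge1$ and one of the following two settings:
\begin{equation}\label{eq:settings}
\begin{array}{llll}
\text{the class }\cG,\text{ with }\sigma=1: & \mu_-=1, & \mu_+=\gamma, & \rho=\kappa;\\[2pt]
\text{the class }\cM_\sigma,\text{ with }96\gamma\le\sigma\le1:\quad & \mu_-=\frac18, & \mu_+=6\gamma/\sigma, & \rho=\sigma\kappa/48.
\end{array}
\end{equation}
In both, $2\le\rho=\mu_-/\mu_+\le\kappa$ and $\sigma\ge2\gamma$. Put
\[
m=10^7\kappa,\quad b=100m,\quad a=m^2/16,\quad X=(n+3)a,\quad K=m^3,\quad \delta_i=e^{-(\rho^i+6)K}.
\]
Fix any $R\ge Cn^2\kappa^{10}$, with $C$ sufficiently large.

To \emph{round} a continuous piecewise linear function is to convolve it with a fixed even $C^\infty$ probability density supported in $[-\frac14,\frac14]$. This changes nothing at distance at least $\frac14$ from the knots. Let $\chi$ be a fixed $C^\infty$ function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0\le\chi'\le2$.

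\paragraph{Cross-sections.} Define $W',Z',D'$ by rounding the piecewise linear functions that have the following knots and vanish outside them:
\begin{align*}
W'&:\ (-1,0),\ (m-1,m),\ (3m-1,-m),\ (4m-1,0);\\
Z'&:\ (-2,0),\ (-1,1),\ (1,1),\ (3,-1),\ (5,-1),\ (6,0);\\
D'&:\ (-11m,0),\ (-5m,-2),\ (-3m,2),\ (-\kappa,2),\ (\kappa,0).
\end{align*}
Each has integral zero. Let $W,Z,D$ be the compactly supported antiderivatives. They vanish for $|z|\ge12m-1$ and satisfy $0\le W\le m^2$, $0\le Z\le3$ and $-7m\le D\le0$. Moreover,
\[
W'(z)=1+z,\quad W(z)\le2,\quad Z'(z)=1\quad(|z|\le\tfrac34),\qquad D'(z)=1-\gamma z\quad(|z|\le\kappa-\tfrac14).
\]

\paragraph{Segments.} Let $e_i=(1,0)$ for even $i$ and $e_i=(0,1)$ for odd $i$. The corners of the staircase are $o_0=0$ and $o_{i+1}=o_i+ae_i$. The \emph{coordinates $(u,z)$ of segment $i$} are given by $x=o_i+ue_i+ze_{i+1}$. The same point has coordinates $(z,u-a)$ for segment $i+1$. For $0\le i\le n$ define
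\begin{align*}
H_i={}&\chi\big(\tfrac um+2\big)W(z)+\chi\big(\tfrac ub-1\big)\big(Z(z)-W(z)\big)\\
&+\chi\big(\tfrac ub-2\big)\big(D(z+\delta_{i+1})-Z(z)\big)-\chi\big(\tfrac{u-a}b-1\big)D(z+\delta_{i+1}),
\end{align*}
except that for $i=0$ the factor $\chi(\frac um+2)$ is replaced by $1$. As $u$ increases, the cross-section passes through $W$, $Z$, the shifted $D$, and finally $0$. At most one cutoff varies at a time, so
\begin{equation}\label{eq:Hu}
H_i\ge-7m\ \text{ everywhere},\qquad \partial_uH_i\le14m/b\le\tfrac12\ \text{ for }u\ge-m.
\end{equation}

The support of $H_i$ lies in $S_i=\{-2m\le u\le a+2b,\ |z|\le12m\}$, with no lower bound on $u$ when $i=0$. The sets $S_i$ and $S_j$ are disjoint if $|i-j|\ge2$. For $1\le i\le n$, the intersection $S_{i-1}\cap S_i$ lies in the box $B_i=\{|u|,|z|\le12m\}$ around $o_i$, and this box meets no other $S_j$.

\paragraph{Background.} Let $p'$ be the rounding of the function that equals $-1/R$ on $(-\infty,-2]$, equals $\max\{-1,y-X-2\}$ on $[-1,\infty)$, and is linear in between. To define $q'$, start from $\max\{-1,y-X-2\}$ on $[-a-1,X+3]$. Continue it on both sides with slope $8$ until it meets the identity function, follow the identity from there on, and round. Let $p,q$ be antiderivatives, and put
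\[
J(y)=\int_0^y\big(z-q'(z)-W'(z)\big)\,dz.
\]
Before rounding, the integrand is zero on $[-1,1]$, nonnegative to the right of this interval, and nonpositive to the left. After rounding, it is $O(X)$ and vanishes for $|z|\ge2X$. Hence $J=0$ on $[-\frac34,\frac34]$ and $0\le J=O(X^2)$. The objective function is
\begin{equation}\label{eq:f}
f(x)=p(x_1)+q(x_2)+\sum_{i=0}^nH_i(x)+\chi(-x_1/X)\,J(x_2).
\end{equation}
Note that $p'(x_1)=q'(x_2)=-1$ on each $S_i\cap\{x_1\ge0\}$. We write $\Crit f$ for the set of stationary points.

\begin{lemma}\label{lem:landscape}
The function $f$ is $C^\infty$ and coercive. For each $k\ge2$, its derivatives of order $k$ are bounded by a constant that depends only on $k$. In particular $\ell=\sup\|\nabla^2f\|$ is at most an absolute constant $\ell_0$. Also $\ell\ge8$. The stationary points are:
\begin{itemize}
\item $n$ saddle points, with Hessian eigenvalues $1$ and $-\gamma$;
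\item $n$ local maxima, with Hessian eigenvalues $-1$ and $-\gamma$;
\item the global minimizer $x^*=(X+2,X+2)$, with Hessian $I$.
\end{itemize}
Finally, $\|\nabla f(x)\|\ge\min\{1/R,\ \gamma\dist(x,\Crit f)\}$ for all $x$.
\end{lemma}

\begin{proof}
The function $p(x_1)+q(x_2)$ is coercive, and the other terms are bounded. Each term of $H_i$ is a cutoff on a scale of at least $m$, multiplied by a function of size $O(m^2)$ with first derivative $O(m)$ and bounded higher derivatives. The last term of~\eqref{eq:f} has the same form with $X$ in place of $m$. At most two of the $H_i$ are nonzero at any point, and $p',q'$ are roundings of $8$-Lipschitz functions. This gives the derivative bounds. We have $\ell\ge8$ because $f=p+q$ for $x_1\ge X$ and $q''$ takes the value $8$.

We now go through the plane region by region. If $x_1\le0$, then $\partial_1f\le p'\le-1/R$, since $J\ge0$. If $x_1\ge X$, then $|\partial_jf|\ge\min\{\frac12,|x_j-X-2|\}$ for $j=1,2$, and $\nabla f(x)=x-x^*$ near $x^*$.

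Let $0\le x_1\le X$. Outside all the $S_i$ we have $\partial_1f=-1$. At a point of $S_i$ outside all boxes, $u\ge-m$ and $\partial_uf\le-\frac12$ by~\eqref{eq:Hu}. In the box $B_i$,
\begin{equation}\label{eq:box}
f=\text{const}-u-z+D(u+\delta_i)+\chi\big(\tfrac um+2\big)W(z).
\end{equation}
For $u\le-2m$ this gives $\partial_zf=-1$. For $-2m\le u\le-m$ it gives $\partial_uf\ge1$, since $D'=2$ there and $W\ge0$. For $u\ge-m$ the gradient is $(D'(u+\delta_i)-1,\ W'(z)-1)$, and
\[
|D'(u+\delta_i)-1|\ge\min\{\tfrac12,\gamma|u+\delta_i|\},\qquad |W'(z)-1|\ge\min\{\tfrac12,|z|,|z-2m+2|\}.
\]
So $B_i$ contains exactly two stationary points: the saddle $(-\delta_i,0)$ and the local maximum $(-\delta_i,2m-2)$. Their Hessians and the gradient bound follow from the same formulas.
\end{proof}

\begin{lemma}\label{lem:forces}
The gradient of $f$ has the following form.
\begin{enumerate}
\item[(a)] If $x_1\le-X$, or if $x_1\le b$ and $|x_2|\le\frac34$, then $\nabla f(x)=(p'(x_1),x_2)$.
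\end{enumerate}
Let $0\le i<n$ and $\delta=\delta_{i+1}$. Use the coordinates of segment $i$, and assume $|z|\le\frac34$.
\begin{enumerate}
\item[(b)] If $\frac18\le u\le4b$, then $-\frac32\le\partial_uf\le-\frac\gamma8$, and
\[
\partial_zf=\begin{cases}\big(1-\chi(\frac ub-1)\big)\,z&\text{if }u\le2b,\\ -\gamma\,\chi(\frac ub-2)\,(z+\delta)&\text{if }u\ge2b.\end{cases}
\]
\item[(c)] If $3b\le u\le a+m-2$, then $\nabla f=(\psi'(u-a),\,-\gamma(z+\delta))$. Here $\psi'$ is the rounding of $\max\{-1,y\}$ and $\psi(0)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x_1\le b$ we have $\sum_iH_i=W(x_2)$, so (a) follows from the definition of $J$.

In (b), $\partial_uf=-1+D'(u+\delta_i)+\partial_uH_i$, where the middle term is absent if $i=0$. For $u\le b$ the last term vanishes and $0\le D'(u+\delta_i)\le1-\gamma/8$. For $u\ge b$ the middle term vanishes and $|\partial_uH_i|\le2(7m+3)/b\le\frac12$. The formula for $\partial_zf=-1+\partial_zH_i$ follows from the values of $W',Z',D'$ near zero.

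In (c), $f=\text{const}-u-z+D(z+\delta)+W(u-a)$, and $W'(y)-1=\psi'(y)$ for $y\le m-2$.
\end{proof}

The function $\psi$ is convex, with $\psi''\le1$ and $\psi'\ge-1$. It equals $y^2/2$ for $y\ge-\frac34$, and $|y|-2\le\psi(y)\le|y|$ for $y\le0$.

\subsection{Proof of the Main Theorem}

Fix a schedule in the chosen class. Each coordinate of~\eqref{eq:method} performs steps of the form
\[
\hat y=y+\alpha sv,\qquad v^+=\beta v-sg,\qquad y^+=y+sv^+,
\]
where $s\le\frac12$ and $g$ is a partial derivative at the query point. Squaring $\beta v=v^++sg$ gives the first of the two identities
\begin{equation}\label{eq:id}
(v^+)^2=\beta^2v^2-\eta g^2-2g(y^+-y),\qquad y^+-\hat y=s(\beta-\alpha)v-\eta g.
\end{equation}
Call a step \emph{damped} if $1-\beta\ge\gamma$. Since $\sigma\ge2\gamma$, \eqref{eq:class} shows that
\begin{equation}\label{eq:undamped}
\text{a step that is not damped has }\eta\ge\gamma\text{ and }\beta-\alpha\le\tfrac14.
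\end{equation}

\begin{lemma}\label{lem:energy}
Let $\varphi$ be convex, with $\varphi''\le1$ and $\varphi(y)=y^2/2$ on $[-\frac12,\frac12]$. Let $g=\varphi'(\hat y)$ and $E=\varphi(y)+v^2/2$. Then
\begin{equation}\label{eq:loss}
E-E^+\ge\tfrac14(1-\beta)v^2+\tfrac14\eta g^2+\tfrac12(\varphi'(y)-g)^2\ge\tfrac\eta4\min\{E,\tfrac1{16}\}.
\end{equation}
If $y$ and $\hat y$ lie in an interval on which $\varphi(y)=y^2/2$, then $E^+\le(1-\eta/4)E$.
\end{lemma}

\begin{proof}
We use two standard inequalities for convex functions with $1$-Lipschitz derivative~\cite[Theorem 2.1.5]{nesterov04}:
\[
\varphi(y^+)\le\varphi(\hat y)+g(y^+-\hat y)+\tfrac12(y^+-\hat y)^2,\qquad
\varphi(y)\ge\varphi(\hat y)+g(y-\hat y)+\tfrac12(\varphi'(y)-g)^2.
\]
With~\eqref{eq:id} they give
\[
E-E^+\ge\tfrac12(1-\beta^2)v^2+\tfrac12\eta g^2+\tfrac12(\varphi'(y)-g)^2-\tfrac12(y^+-\hat y)^2.
\]
By~\eqref{eq:id} and~\eqref{eq:class}, $\frac12(y^+-\hat y)^2\le\eta(\beta-\alpha)^2v^2+\eta^2g^2\le\frac14(1-\beta)v^2+\frac14\eta g^2$. This proves the first inequality in~\eqref{eq:loss}.

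In the quadratic case $g=y+\alpha sv$, so $g^2\ge y^2/2-v^2/4$. Averaging $1-\beta\ge4\eta(\beta-\alpha)$ and $1-\beta\ge4\eta(1-\beta)$ gives $1-\beta\ge2\eta(1-\alpha)$. The middle expression in~\eqref{eq:loss} is therefore at least
\[
\eta\big(\tfrac12(1-\alpha+\alpha^2)v^2+\tfrac18y^2-\tfrac1{16}v^2\big)\ge\eta E/4.
\]
For general $\varphi$, if $|g|\ge\frac14$ or $|\varphi'(y)-g|\ge\frac14$, the middle expression is at least $\eta/64$. Otherwise $y,\hat y\in[-\frac12,\frac12]$ and the quadratic case applies.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $k\in\{\gamma,1\}$, and let $g=\lambda\hat y$ with $|\lambda|\le k$. Then
\[
\|(\sqrt k\,y^+,v^+)\|\le(1+6\eta k/\sigma)\,\|(\sqrt k\,y,v)\|.
\]
\end{lemma}

\begin{proof}
Put $\xi=\sqrt k|y|$, $w=|v|$, $h=\eta k$ and $N=\xi^2+w^2$. Coordinatewise,
\[
(\sqrt k|y^+|,|v^+|)\le(\xi+\sqrt h\,w,\ \beta w+\sqrt h\,\xi)+h(\xi+w/2,\ w).
\]
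The second vector has norm at most $\frac32h\sqrt N$. The first has squared norm at most
\[
(1+h)N-(1-\beta)w^2+4\sqrt h\,\xi w.
\]
If $1-\beta\ge\sigma/2$, the last two terms sum to at most $4h\xi^2/(1-\beta)\le8hN/\sigma$. Otherwise $\sqrt h\ge\sigma/2$, and they sum to at most $2\sqrt hN\le4hN/\sigma$. So the first vector has norm at most $(1+\frac92h/\sigma)\sqrt N$.
\end{proof}

The next lemma controls the bounce against a wall.

\begin{lemma}\label{lem:bounce}
Run the scalar iteration on $\psi$ from $y_0\in[3b-a,4b-a]$ and $0\le v_0\le\sqrt{10b}$. Then $y_t,\hat y_t\in[3b-a,3\sqrt a]$ for all $t$. If the first $t$ steps have duration $\tau\ge129a$, then
\[
\|(y_t,v_t)\|\le e^{-\mu_-(\tau-129a)}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:energy}, $E_t=\psi(y_t)+v_t^2/2$ is nonincreasing, and $E_0\le a+2b\le2a$. Hence $y_t\le2\sqrt a$ and $|v_t|\le2\sqrt a$. It follows that $|\hat y_t-y_t|$ and $|y_{t+1}-y_t|$ are at most $\sqrt a$, which gives the upper bounds.

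Call $t$ \emph{high} if $E_t>a-5b$. High times form an initial interval, and they have $E_t>a/2$. If $t$ is not high, then $y_t\ge5b-a-2$, and so $\hat y_t\ge3b-a$. For high times we prove two claims.

First, $y_t<\sqrt a/2$ at all high times. Otherwise let $t+1$ be the first high time at which this fails. Then $|y_t|\le\sqrt a/2$, so $\psi(y_t)\le a/8$ and $v_t^2\ge3a/4$. If step $t$ is damped, it loses energy at least $3\gamma a/16$ by~\eqref{eq:loss}. If it is not damped, \eqref{eq:id} and~\eqref{eq:undamped} give
\[
\hat y_t\ge\tfrac12\sqrt a-\tfrac14\sqrt a-\tfrac14\ge\tfrac15\sqrt a,
\]
and the step loses at least $\gamma a/100$. In both cases the loss exceeds $7b$, so $t+1$ is not high, a contradiction.

Second, $v_t\ge0$ at all high times. Otherwise $v_t\ge0>v_{t+1}$ for some high time $t+1$. Then $g>0$, so $g=\hat y_t\le\frac32\sqrt a$ and $|v_{t+1}|\le s_tg\le\frac34\sqrt a$. By~\eqref{eq:id} and the first claim, $0<(1-\eta_t)\hat y_t\le y_{t+1}<\sqrt a/2$. Thus $E_{t+1}\le a/8+9a/32<a/2$, a contradiction. Consequently $\hat y_t\ge y_t\ge y_0$ at all high times, which completes the lower bounds.

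By~\eqref{eq:loss}, the energy falls to $\frac1{16}$ within duration $128a+\frac14$. From then on $\|(y_t,v_t)\|\le8^{-1/2}$ and $|\hat y_t|\le\frac12$. So each step multiplies this norm by at most $e^{-\eta_t/8}$. For the class $\cG$ we have more precisely $y_{t+1}=(1-\eta_t)y_t$ and $|v_{t+1}|=s_t|y_t|\le|y_{t+1}|$. This gives the stated bound in both settings.
\end{proof}

In the coordinates of segment $i$, write the position as $(u_t,z_t)$ and the velocity as $(v_t,w_t)$. We say that the run \emph{enters segment $i$} at time $t$ if
\[
\tfrac18\le u_t\le4,\qquad 0\le v_t\le6,\qquad \|(z_t,w_t)\|\le\delta_{i+1}e^{-K}.
\]
The times defined below may be infinite, for instance if the stepsizes are summable. In that case the bounds stated for earlier times hold forever.

\begin{lemma}\label{lem:segment}
Suppose the run enters segment $i<n$ at time $t_0$. Then there is $t_2\ge t_0+\rho^{i+1}$ such that the iterates and query points at times $t_0\le t<t_2$ satisfy $0\le u\le a+m$ and $|z|\le\frac34$. If $t_2$ is finite, the run enters segment $i+1$ at time $t_2$.
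\end{lemma}

\begin{proof}
Put $\delta=\delta_{i+1}$ and $\zeta_t=z_t+\delta$. Let $t_1$ be the first time after $t_0$ with $u_t\ge3b$.

\emph{From the valley to the ridge.} We show by induction that the query points at times $t_0\le t<t_1$ lie in the region of Lemma~\ref{lem:forces}(b). As long as they do, the velocity $v_t$ stays nonnegative, and~\eqref{eq:id} gives
\[
u_t\le\hat u_t\le u_{t+1},\qquad u_{t+1}-u_t\ge\gamma\eta_t/8,\qquad v_{t+1}^2\le v_t^2+3(u_{t+1}-u_t).
\]
So $u_t<3b$ implies $v_t^2\le36+9b$, and hence $\hat u_t$ and $u_{t+1}$ are at most $3b+2\sqrt b$. In particular $u_{t_1}\le4b$ and $v_{t_1}^2\le10b$, and the duration of this stage is at most $32b\kappa$.

Let $t_*$ be the first time in this stage with $\hat u_t>2b$. Steps are shorter than $b$, so $t_*<t_1$ if $t_1$ is finite. Before $t_*$, step $t$ acts on $(z,w)$ as a linear map $A_t$ of the kind in Lemma~\ref{lem:growth}, with $\lambda\in[0,1]$. From $t_*$ on, it acts on $(\zeta,w)$ as such a map, with $\lambda\in[-\gamma,0]$. By Lemma~\ref{lem:growth} with $k=1$, any product of consecutive $A_t$ in this stage has norm at most $e^{192b\kappa/\sigma}\le e^{K/2}$. For $t\le t_*$ this gives $\|(z_t,w_t)\|\le\delta e^{-K/2}$. For $t\ge t_*$,
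\[
(\zeta_t,w_t)=A_{t-1}\cdots A_{t_*}(\delta,0)+A_{t-1}\cdots A_{t_0}(z_{t_0},w_{t_0}).
\]
The two terms have norms at most $\delta e^{K/2}$ and $\delta e^{-K/2}$. Since $\delta\le e^{-6K}$, we get $|\hat z_t|\le\frac34$, which closes the induction. Because $\lambda\le0$ from $t_*$ on, the first term has position at least $\delta$ and nonnegative velocity. Hence $\|(\zeta_{t_1},w_{t_1})\|\le\delta e^K$, and at time $t_1$ we have
\begin{equation}\label{eq:cone}
\zeta>0,\qquad -\gamma\zeta/2\le w\le\zeta+\tfrac12.
\end{equation}

\emph{Along the ridge.} From time $t_1$, consider the run on the separable function $\psi(u-a)-\gamma\zeta^2/2$. Let $t_2$ be the first time at which it has $\zeta_t\ge\frac14$. We check that a step from $\zeta<\frac14$ preserves~\eqref{eq:cone}. We have $\zeta/2\le\hat\zeta\le\frac58$, so
\[
w^+=\beta w+s\gamma\hat\zeta\ge-(1-s)\gamma\zeta/2,\qquad \zeta^+=\zeta+sw^+\ge(1-s)\zeta>0.
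\]
Thus $w^+\ge-\gamma\zeta^+/2$. Also $w^+\le\zeta+\frac12+\frac s2\le1$. Either $w^+\le\frac12$ or $\zeta^+\ge\zeta+\frac s2$, and in both cases $w^+\le\zeta^++\frac12$.

Lemma~\ref{lem:bounce} applies to $y=u-a$, and $3\sqrt a\le m-2$. So all query points at times $t_1\le t<t_2$ lie in the region of Lemma~\ref{lem:forces}(c). The run we are considering is therefore the true run up to time $t_2$, and it obeys the stated bounds on $u$ and $z$.

Suppose $t_2$ is finite, and let $\tau$ be the duration from $t_1$ to $t_2$. Use Lemma~\ref{lem:growth} with $k=\gamma$ or, for the class $\cG$, the formula $\zeta^+=(1+\eta\gamma)\zeta$. We obtain $\sqrt\gamma/4\le\delta e^Ke^{\mu_+\tau}$, and so
\[
\mu_+\tau\ge(\rho^{i+1}+4)K.
\]
Since $\mu_+\le1$ and $K\ge129a$, we get $t_2-t_1\ge\tau\ge\max\{\rho^{i+1},129a\}$. Lemma~\ref{lem:bounce} now gives
\[
\|(u_{t_2}-a,v_{t_2})\|\le e^{-\rho(\rho^{i+1}+4)K+K}\le e^{-(\rho^{i+2}+7)K}=\delta_{i+2}e^{-K}.
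\]
The last step increased $\zeta$, so $0<w_{t_2}\le1$ and $\frac18\le z_{t_2}\le\frac34$. The coordinates of segment $i+1$ are $(z,u-a)$, so the run enters that segment at time $t_2$.
\end{proof}

Our initialization condition is
\begin{equation}\label{eq:init}
x^0\in[-R,-\sqrt R]\times[-2R,2R],\qquad\|v^0\|\le1.
\end{equation}

\begin{lemma}\label{lem:entrance}
Assume~\eqref{eq:init}, and let $t_0$ be the first time with $x_1^t\ge\frac18$. All earlier query points have first coordinate at most $4$. If $t_0$ is finite, the run enters segment $0$ at time $t_0$.
\end{lemma}

\begin{proof}
Here $(u,z)=(x_1,x_2)$. Consider first the run whose gradient is $(p'(\min\{u,0\}),z)$, up to any finite time $T\le t_0$. The first component $g_t$ of this gradient lies in $[-1,-1/R]$. Summing~\eqref{eq:id} gives, for $t\le T$,
\begin{equation}\label{eq:work}
v_t^2+\sum_{j<t}(1-\beta_j)v_j^2\le1+2\sum_{j<t}|g_j|(u_{j+1}-u_j).
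\end{equation}
Once $v_t$ is nonnegative it stays so, and therefore all leftward steps come first. By~\eqref{eq:work} their total length is at most $R/2$.

Let $V=\max_{t\le T}|v_t|$. The rightward steps have total length at most $3R/2+1+V/2$. Those with $|g_t|>1/R$ have $\hat u_t>-3$, so they start to the right of $-3-V/2$ and have total length at most $4+V$. The right side of~\eqref{eq:work} is thus at most $13+3V$. It follows that $V\le6$ and $\sum_{j<T}(1-\beta_j)v_j^2\le31$. This gives $\hat u_t\le4$ for $t<t_0$, and the required bounds on $u_{t_0}$ and $v_{t_0}$.

A damped step has $s|v|\le\eta/2+\kappa(1-\beta)v^2/2$. Any other step has $s|v|\le6\kappa\eta$ by~\eqref{eq:undamped}. Since $u^+-u\le s|v|+\eta$, we get
\[
u_t\le-\sqrt R+7\kappa\tau_t+16\kappa,
\]
where $\tau_t$ is the duration of the first $t$ steps. Recall that $X=O(n\kappa^2)$, $(\rho+7)K=O(\kappa^4)$ and $R\ge Cn^2\kappa^{10}$. If $\hat u_t>-X$ or $t=t_0$, then $\tau_t\ge\sqrt R/(14\kappa)$, and Lemma~\ref{lem:energy} gives
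\[
\|(z_t,w_t)\|\le3R\,e^{-\sqrt R/(112\kappa)}\le e^{-(\rho+7)K}=\delta_1e^{-K}.
\]
So every query point before $t_0$ lies in the region of Lemma~\ref{lem:forces}(a), and this run is the true one.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge1$, $\kappa\ge2$ and $R\ge Cn^2\kappa^{10}$. Take either the class $\cG$ with $\rho=\kappa$, or a class $\cM_\sigma$ with $96/\kappa\le\sigma\le1$ and $\rho=\sigma\kappa/48$. The function $f$ in~\eqref{eq:f} has the properties listed in Lemma~\ref{lem:landscape}. For every schedule in the class and every initial state satisfying~\eqref{eq:init},
\[
\|x^t-x^*\|\ge1\quad\text{and}\quad f(x^t)-f(x^*)\ge1\qquad\text{for all }t\le\rho^n.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:entrance}, and then Lemma~\ref{lem:segment} for $i=0,\dots,n-1$, stopping if one of the times is infinite. The last time obtained exceeds $\rho^n$. Before it, all iterates and query points have $x_1\le na+m\le X-2a$. Such a point is at distance at least $2a$ from $x^*$. By~\eqref{eq:Hu} and $J\ge0$, it also satisfies
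\[
f(x)-f(x^*)\ge p(x_1)-\min p-14m\ge2a-14m\ge1.\qedhere
\]
\end{proof}

The table in the introduction follows. Since $\ell\ge8$, all of its schedules satisfy the first three conditions in~\eqref{eq:class}. For heavy ball take $\sigma=1-\bar\beta$. For Nesterov's method take $\sigma=\sqrt{\gamma/(4\ell_0)}$, which gives $\rho=\sqrt\kappa/(96\sqrt{\ell_0})$.

The run does not find an approximate second-order stationary point either. By Lemma~\ref{lem:landscape}, each $x^t$ with $t\le\rho^n$ has $\|\nabla f(x^t)\|\ge1/R$ or $\lambda_{\min}(\nabla^2f(x^t))\le-\gamma/2$. Also, adding $\frac12\sum_{j=3}^dx_j^2$ and taking $n=d$ gives a coercive Morse function on $\cR^d$ that requires $\rho^d$ iterations.

\begin{corollary}\label{cor:center}
Let $F(x)=f(X+2-|x_1|,\ X+2+x_2)$. Then $F$ has the properties in Lemma~\ref{lem:landscape}, with $2n$ saddle points, $2n$ local maxima, and its only local minimum at the origin. Let $x^0$ be uniform on $[-R,R]^2$. With probability at least $1-2/\sqrt R$, the conclusion of Theorem~\ref{thm:main} holds for $F$, for all schedules in the class and all $\|v^0\|\le1$.
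\end{corollary}

\begin{proof}
For $|x_1|\le\frac34$ we have $F=x_1^2/2+q(X+2+x_2)+\text{const}$, so $F$ is smooth. On each side of the $x_2$-axis it is an isometric copy of $f$ on $\{x_1\le X+2\}$, and~\eqref{eq:method} commutes with isometries. Since $X+2\le\sqrt R$, every point of the square with $|x_1^0|\ge2\sqrt R$ corresponds to a point satisfying~\eqref{eq:init}. The proof of Theorem~\ref{thm:main} shows that the query points stay on their initial side of the axis for $t\le\rho^n$.
\end{proof}

\subsection{A Matching Upper Bound}

We now show that the base $\sqrt\kappa$ cannot be improved by more than a constant factor. Let $P\ge\kappa$ be a common bound for the remaining parameters. In this subsection $f:\cR^2\to\cR$ is any $C^2$ function with the following properties.
\begin{enumerate}
\item[(A1)] $f$ is bounded below, $\|\nabla^2f\|\le1$, and $\nabla^2f$ is $P$-Lipschitz.
\item[(A2)] $f$ has at most $P$ stationary points, of which $n$ are saddle points. At each stationary point, both Hessian eigenvalues have absolute value at least $\gamma=1/\kappa$.
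\item[(A3)] $\|\nabla f(x)\|\ge\min\{1/P,\ \gamma\dist(x,\Crit f)\}$ for all $x$.
\end{enumerate}
Let $E=f(x)+\|v\|^2/2$. Put $r=cP^{-5}$, with $c$ sufficiently small, and $\Delta=r^2/(100P^2)$. We run Nesterov's method with $\eta=\frac14$ and the following rule.
\begin{quote}
While $\|\nabla f(x)\|+\|v\|>r^2$, take \emph{slow steps} with $\beta=\frac12$. When this fails, start a \emph{fast phase}: use $\beta=1$ until $E$ is at least $\Delta$ below its value at the start of the phase. Then repeat.
\end{quote}
By (A3), a fast phase starts within distance $\kappa r^2$ of $(\bar x,0)$ for some stationary point $\bar x$. We call it a phase \emph{at} $\bar x$. At its start,
\begin{equation}\label{eq:start}
|E-f(\bar x)|\le\kappa^2r^4/2<\Delta/2.
\end{equation}

\begin{lemma}\label{lem:fast}
Let $\bar x$ be a saddle point or a local maximum. All query points of a fast phase at $\bar x$ are within $O(r)$ of $\bar x$. The starting states in $\cR^4$ from which such a phase lasts more than $j$ steps have volume at most $e^{-\sqrt\gamma\,j/5}$.
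\end{lemma}

\begin{proof}
Along a Hessian eigenvector with eigenvalue $\lambda$, the linearized fast step acts on position and velocity by the matrix
\[
\begin{pmatrix}1-h&(1-h)/2\\-\lambda/2&1-h\end{pmatrix},\qquad h=\lambda/4.
\]
Let $\omega=\sqrt{|\lambda|/(1-h)}$, so that $\frac45\gamma\le\omega^2\le\frac43$. If $\lambda>0$, then in the basis $(1,0),(0,\omega)$ the matrix is a rotation times $\sqrt{1-h}\le1-\gamma/8$. If $\lambda<0$, it has the eigenvector $(1,-\omega)$ with eigenvalue $1/(1+\omega/2)\le1-\gamma/8$, and the eigenvector $(1,\omega)$ with eigenvalue $1/(1-\omega/2)\in[1+\sqrt\gamma/3,\,2]$. On the latter vector, the quadratic part of $E$ equals
\[
\frac{\lambda+\omega^2}2=-\frac{\lambda^2}{8(1-h)}\le-\frac{\gamma^2}{10}.
\]

Let $\xi=(\xi_-,\xi_+)$ be the contracting and expanding coordinates of $(x-\bar x,v)$ in these bases. The basis matrix has norm $O(1)$, and its inverse has norm $O(\sqrt\kappa)$. On $U=\{\|\xi_-\|\le r,\ \|\xi_+\|\le r\}$, the fast step differs from its linearization by a map that vanishes at $0$ and has Lipschitz constant $\theta=O(P^{3/2}r)$. For small $c$ we have $\theta\le\gamma/24$.

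A phase starts with $\|\xi\|=O(P^{3/2}r^2)$, hence in $U$. Up to and including its first exit from $U$,
\[
\|\xi_-\|\le O(P^{3/2}r^2)+16\kappa\theta r=O(c\gamma^2r).
\]
At such an exit we therefore have $r<\|\xi_+\|\le3r$, and
\[
E-f(\bar x)\le-\gamma^2r^2/10+O(c\gamma^2r^2)+O(Pr^3)\le-\gamma^2r^2/20\le-5\Delta.
\]
By~\eqref{eq:start} the phase has ended by then. So each of its steps starts in $U$, which proves the first claim.

Consider two states in $U$ whose difference $d$ satisfies $\|d_-\|\le\|d_+\|$. After a fast step, their difference $d'$ satisfies
\[
\|d'_-\|\le(1-\gamma/8+2\theta)\|d_+\|\le\|d_+\|,\qquad\|d'_+\|\ge(1+\sqrt\gamma/4)\|d_+\|.
\]
In particular the condition on $d$ is preserved. So two states with the same $\xi_-$ that both remain in $U$ for $j$ steps differ by at most $2r(1+\sqrt\gamma/4)^{-j}$. By Fubini's theorem, the set of states that remain in $U$ for $j$ steps has volume $O(r^4)(1+\sqrt\gamma/4)^{-j}\le e^{-\sqrt\gamma\,j/5}$.
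\end{proof}

\begin{theorem}\label{thm:upper}
Assume \textup{(A1)--(A3)}. Let $(x^0,v^0)$ have a density bounded by $P$ on $\cR^4$, with $E(x^0,v^0)\le\inf f+P$ almost surely. With probability at least $1-1/P$, the method above comes within distance $1/P$ of a local minimizer in at most $P^C(12\sqrt\kappa)^n$ iterations.
\end{theorem}

\begin{proof}
Put $T=\lfloor P^C(12\sqrt\kappa)^n\rfloor$. It suffices to show that, with the stated probability, a fast phase at a local minimizer starts by time $T$.

\emph{Slow steps.} In a slow step with $g=\nabla f(\hat x)$, we have $\hat x-x=v/4$ and $x^+-\hat x=-g/4$. Expanding $f$ at $\hat x$ and using~\eqref{eq:id},
\[
E-E^+\ge\tfrac38\|v\|^2+\tfrac18\|g\|^2-\tfrac1{32}\big(\|v\|^2+\|g\|^2\big)\ge\tfrac1{16}\big(\|g\|+\tfrac54\|v\|\big)^2\ge\tfrac1{16}r^4.
\]
Here we used the Cauchy--Schwarz inequality and $\|\nabla f(x)\|\le\|g\|+\|v\|/4$. Completed fast phases also lower $E$. So there are at most $N_0=16P/r^4=O(P^{21})$ slow steps in total. A phase at $\bar x$ ends with $E<f(\bar x)-\Delta/2$, and by~\eqref{eq:start} no later phase is at $\bar x$.

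\emph{Volume.} A step with a given $\beta>0$ is the composition of the injective maps
\[
(x,v)\mapsto(x,\hat x)\mapsto(x,x^+)\mapsto(x^+,v^+).
\]
Its Jacobian determinant has absolute value $\beta^2\det(I-\frac14\nabla^2f(\hat x))$. This is at least $\frac9{64}>e^{-2}$ for every step of our method. During a phase at a local maximum it is at least $1$, because $\nabla^2f(\hat x)$ is then negative definite by Lemma~\ref{lem:fast}.

The \emph{history} of a fast phase consists of its starting time and stationary point, together with the starting times, ending times and stationary points of all earlier phases. Phases that start by time $T$ have at most $M=(P(T+1))^{2P}$ possible histories. A history determines all earlier values of $\beta_t$. It also determines the number $N$ of earlier steps that are slow or belong to a phase at a saddle point.

Fix the history of a phase that is not at a local minimizer. On the initial states that produce this history, the map to the starting state of the phase is injective, with Jacobian at least $e^{-2N}$. By Lemma~\ref{lem:fast}, the probability that this history occurs and the phase lasts more than $j$ steps is at most
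\[
Pe^{2N-\sqrt\gamma\,j/5}.
\]
Put $\Lambda=\log(P^2M)$, take $j=\lceil5\sqrt\kappa(2N+\Lambda)\rceil$, and sum over histories. With probability at least $1-1/P$, every such phase that starts by time $T$ lasts at most $11\sqrt\kappa(N+\Lambda)$ steps.

\emph{Counting.} Suppose this event holds, and that no phase at a local minimizer starts by time $T$. Each slow step adds $1$ to $N+\Lambda$. Each of the at most $n$ phases at saddle points multiplies it by at most $12\sqrt\kappa$. Hence $N+\Lambda\le(N_0+\Lambda)(12\sqrt\kappa)^n$ throughout. Adding the at most $P$ phases at local maxima gives
\[
T\le12P^2(N_0+\Lambda)(12\sqrt\kappa)^n.
\]
Since $n\le P$, we have $\Lambda=O(CP^3)$. As $P\ge2$, the inequality is false once $C$ is a sufficiently large absolute constant.
\end{proof}

To compare the two theorems, let $f$ be the function of Theorem~\ref{thm:main} for Nesterov's method, with $R=Cn^2\kappa^{10}$. Then $f/\ell$ satisfies (A1)--(A3), with $\ell\kappa$ in place of $\kappa$ and with $P$ polynomial in $n$ and $\kappa$. Running on $f/\ell$ with stepsize $\frac14$ is the same as running on $f$ with stepsize $1/(4\ell)$, after rescaling the velocity. The uniform distribution on~\eqref{eq:init} is allowed in both theorems. So, up to a factor polynomial in $P$, the worst-case time of the best momentum rule lies between $(c\sqrt\kappa)^n$ and $(12\sqrt\kappa)^n$.

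\section{Conclusion}

The exponential slowdown in the plane does not depend on a singular Hessian, a special stepsize, or the absence of momentum. It occurs on smooth Morse functions with a single local minimum. For Nesterov's method at standard stepsizes, the best momentum rule pays a factor of order $\sqrt\kappa$ per saddle point in the worst case, whereas gradient descent pays at least $\kappa$.

Our lower bound does not cover stepsizes outside the range in~\eqref{eq:class}, or schedules in which $1-\beta_t$ and $\eta_t$ are both $O(1/\kappa)$. It relies on doubly exponentially small shifts and exact iterates, which is consistent with the efficiency of perturbed methods~\cite{jin17,jin18}. Our upper bound uses a random initial velocity. It would be interesting to know whether polynomials of moderate degree in two variables can be equally slow.

\end{document}
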